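\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\begin{document}
\title{How far from equilibrium can a stopping game with asymmetric information be?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a two-player nonzero-sum stopping game in discrete time with a finite horizon, in which each player observes his own payoffs and Player 1 wins ties. When the filtration of Player 1 contains that of Player 2, a pure Nash equilibrium is known to exist under an order condition on the payoffs of Player 1. We ask how far from equilibrium the game can be without this condition. Suppose that Player 2 never receives more than $1$, and receives at least $0$ when his opponent stops. The payoffs of Player 1 need only be integrable. We give a recursion which yields a pure $1/4$-equilibrium for every horizon, and we show that $1/4$ is best possible. Randomization does not restore existence: for every $\epsilon<1/8$, some game of this kind with bounded payoffs has no $\epsilon$-equilibrium in randomized stopping times. If the two filtrations are arbitrary, then under the same normalization the best constants are $1/2$ for pure stopping times and $1/e$ for randomized ones.
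\end{abstract}

\section{Introduction}
\subsection{Stopping games}
In a stopping game, introduced by Dynkin \cite{Dynkin}, each of two players chooses a stopping time, and the payoffs depend on who stops first and when. Existence of equilibrium is well understood when the players share one filtration. In discrete time, Rosenberg \textit{et al.} \cite{RSV} proved that zero-sum games have a value in randomized stopping times. Shmaya and Solan \cite{SS} proved that nonzero-sum games have a randomized $\epsilon$-equilibrium for every $\epsilon>0$. In continuous time, Hamad\`ene and Zhang \cite{HZ} constructed pure equilibria under order conditions on the payoffs. If time is discrete, the horizon is finite and one player wins all ties, then backward induction gives a pure equilibrium without any order condition.

\subsection{Asymmetric information}
For zero-sum games with different filtrations there are general theorems on the value in randomized stopping times; see Gr\"un \cite{Grun} and De Angelis \textit{et al.} \cite{DMP}. Recently, De Angelis \textit{et al.} \cite{DHP} solved a zero-sum game in which the informed player foresees a future value of a commonly observed process.

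Less is known about nonzero-sum games. Mamer \cite{Mamer} treated monotone payoffs. The closest work to ours is that of Jacobovic \cite{Jacobovic}, whose model we use. In that model Player 1 has the larger filtration and wins ties, and Player 2 observes his own payoffs. Write $X^i$ for the payoff of Player $i$ when he ends the game, and $Y^i$ for his payoff when his opponent does. The equilibrium theorem of \cite{Jacobovic} assumes that $X^1\geq Y^1$. This condition is strong enough to make immediate stopping by both players an equilibrium. Without it, Player 1 may prefer to let Player 2 stop. The states in which he stays in the game then depend on the plan of Player 2, and they may be exactly the states in which that plan is a mistake.

Related questions arise for Bayesian games. Simon and Tomkowicz \cite{ST1} found a three-player Bayesian game with no ex-ante $1/1000$-equilibrium, and later a two-player game with no ex-ante $\epsilon$-equilibrium for small $\epsilon$ \cite{ST2}. In contrast, Jacobovic \textit{et al.} \cite{JLS} proved that one-stage Bayesian games with finite action sets, bounded payoffs, Polish type spaces and nested information have an equilibrium. An earlier version of that paper \cite{JS} lists as open the existence of ex-ante $\epsilon$-equilibria in multi-stage games with nested information.

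\subsection{The current work}
We drop the order condition and look for the smallest error $\epsilon$ with which an equilibrium can always be found. To fix the unit of $\epsilon$, we assume that
\begin{equation}\label{eq:norm}
X^2_t\leq1,\qquad 0\leq Y^2_t\leq 1,\qquad 0\leq t\leq T.
\end{equation}
Thus Player 2 can secure $0$ by waiting and can never get more than $1$. The payoffs of Player 1 are not normalized, and $X^2$ has no prescribed lower bound. The following table gives the infimum of those $\epsilon$ for which every finite-horizon game satisfying \eqref{eq:norm} has an $\epsilon$-equilibrium.
\begin{center}
\begin{tabular}{l|cc}
 & pure & randomized\\\hline
Player 1 has the larger filtration & $1/4$ & in $[1/8,1/4]$\\
arbitrary filtrations & $1/2$ & $1/e$
\end{tabular}
\end{center}
We do not determine the upper right entry, although we show that it equals $1/8$ when Player 2 has only one worthwhile stopping date before $T$. The fact that this entry is positive gives a negative answer to the problem from \cite{JS}, when nested information means inclusion of the $\sigma$-fields at every stage.

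The bound $1/4$ comes from a recursion which uses only the payoffs and the filtration of Player 2. The upper bounds $1/2$ and $1/e$ are elementary, and the latter uses the minimax-regret threshold distribution of Bergemann and Schlag \cite{BS}. Bounds of this additive type are familiar for a single decision maker from the prophet inequalities of Hill and Kertz \cite{HK}.

The lower bounds for randomized stopping times take more work, because by Nash's theorem no finite example can give them. We borrow from \cite{ST1} the idea of imposing an additive rule on a labelled tree. Continuous rules with no approximate measurable solution were constructed in \cite{ST2}. To obtain sharp constants, we give a continuous rule which every measurable function violates on \emph{almost the whole} space, and we embed it in the optimal stopping problem of Player 1.

Section \ref{sec:main} sets up the game, states the results and derives the bound $1/4$ from one proposition. The remaining proofs are in Section \ref{sec:proofs}.

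\section{Game description and the main results}\label{sec:main}
Fix an integer $T\geq1$ and filtrations $\mathbb F=(\mathcal F_t)_{t=0}^T$ and $\mathbb G=(\mathcal G_t)_{t=0}^T$ on a probability space $(\Omega,\mathcal F,P)$. Let $\mathcal T_t(\mathbb F)$ be the set of $\mathbb F$-stopping times with values in $\{t,\dots,T\}$, put $\mathcal T(\mathbb F)\equiv\mathcal T_0(\mathbb F)$, and use the same notation for $\mathbb G$. Let $X^1,Y^1$ be integrable $\mathbb F$-adapted processes, and let $X^2,Y^2$ be integrable $\mathbb G$-adapted processes. Player 1 chooses $\tau\in\mathcal T(\mathbb F)$, Player 2 chooses $\nu\in\mathcal T(\mathbb G)$, and they receive
\begin{align*}
J_1(\tau,\nu)&\equiv E\left[X^1_\tau\ind{\tau\leq\nu}+Y^1_\nu\ind{\tau>\nu}\right],\\
J_2(\tau,\nu)&\equiv E\,R(\tau,\nu),\qquad R(s,u)\equiv X^2_u\ind{u<s}+Y^2_s\ind{s\leq u}.
\end{align*}
The variables $Y^1_T$ and $X^2_T$ are never paid, and we always take $X^2_T=Y^2_T$. The game is \emph{normalized} if \eqref{eq:norm} holds. It is \emph{nested} if $\mathcal G_t\subseteq\mathcal F_t$ for every $t$, as in \cite{Jacobovic}. Relations between random variables are understood almost surely.

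For randomization, adjoin independent uniform variables $U_1,U_2$ which are independent of $\mathcal F$. A \emph{randomized} strategy of Player 1 is a stopping time of $(\mathcal F_t\vee\sigma(U_1))_t$, and one of Player 2 is a stopping time of $(\mathcal G_t\vee\sigma(U_2))_t$. Ordinary stopping times are called \emph{pure}.

\begin{definition}
A pair $(\tau,\nu)$ of pure (resp.\ randomized) strategies is a pure (resp.\ randomized) \emph{$\epsilon$-equilibrium} if neither player can raise his expected payoff by more than $\epsilon$ by changing his own strategy.
\end{definition}
By Fubini's theorem, it makes no difference whether randomized deviations are allowed.

\subsection{Recursive construction}\label{sub:recursion}
Consider a normalized nested game, and write $X\equiv X^2$ and $Y\equiv Y^2$. For $x\leq1$ put
\[
H_t(x)\equiv\frac{(X_t-x)^+}{1-x},\qquad\text{with }H_t(1)\equiv0 .
\]
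This quantity lies in $[0,1]$ and is nonincreasing in $x$. Let $g_T\equiv0$. For $t<T$ and every $\mathcal G_t$-measurable random variable $x\leq 1$, define
\begin{equation}\label{eq:g}
g_t(x)\equiv E\left[\ind{Y_{t+1}>x}\max\{H_{t+1}(x),g_{t+1}(x)\}\,\middle|\,\mathcal G_t\right].
\end{equation}
The strategy of Player 2 is $\nu^*\equiv\nu_0$, where
\[
D_t\equiv\{g_t(X_t)\leq X_t\},\qquad \nu_t\equiv\min\{s\geq t: D_s\text{ occurs}\}.
\]
This is well defined because $D_T=\Omega$. Next, for $t<T$ let
\[
\pi_t\equiv\min\{s>t:Y_s\leq X_t\}\wedge T .
\]
Choose a best response $\tau^0\in\mathcal T(\mathbb F)$ to $\nu^*$. One exists, because Player 1 faces a finite-horizon optimal stopping problem with integrable rewards. The strategy of Player 1 is
\[
\tau^*\equiv\begin{cases}\tau^0,&\tau^0\leq\nu^*,\\ \pi_{\nu^*},&\tau^0>\nu^*.\end{cases}
\]
Since the game is nested, $\tau^*\in\mathcal T(\mathbb F)$.

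The time $\pi_t$ is a threat against a Player 2 who should have stopped at $t$. Under this threat, $(1-X_t)g_t(X_t)$ bounds his gain from continuing, even if Player 1 remains in the game only in the most favourable states. Player 2 stops as soon as this bound is at most $X_t(1-X_t)$. The main point is that whenever the bound is larger, his gain from stopping is small. To state this, let
\[
L_t\equiv\min\{X_{\nu_t},Y_t,Y_{t+1},\dots,Y_{\nu_t}\}\in[0,1].
\]
This is the worst payoff that $\nu_t$ can produce in a game which lasts until time $t$.

\begin{proposition}\label{prop:quarter}
For every $t<T$:
\begin{enumerate}
\item On $D_t$, $E[(R(\pi_t,\sigma)-X_t)^+\mid\mathcal G_t]\leq1/4$ for every $\sigma\in\mathcal T_{t+1}(\mathbb G)$.
\item Outside $D_t$, $E[(X_t-L_{t+1})^+\mid\mathcal G_t]\leq1/4$.
\end{enumerate}
\end{proposition}
This is proved in Subsection \ref{sub:quarter}.

\subsection{Equilibrium result}
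\begin{theorem}\label{thm:pure}
\begin{enumerate}
\item In every normalized nested game, $\tau^*$ is a best response to $\nu^*$, and
\[
J_2(\tau^*,\nu)\leq J_2(\tau^*,\nu^*)+\tfrac14P(\nu\neq\nu^*),\qquad\forall\nu\in\mathcal T(\mathbb G).
\]
In particular, $(\tau^*,\nu^*)$ is a pure $1/4$-equilibrium.
\item There is a nested game with $T=1$ and all payoffs in $[0,1]$ which has no pure $\epsilon$-equilibrium for any $\epsilon<1/4$.
\end{enumerate}
\end{theorem}

\begin{proof}
The times $\tau^*$ and $\tau^0$ differ only when both exceed $\nu^*$, so $\tau^*$ is a best response. Fix $\nu\in\mathcal T(\mathbb G)$ and put $Z\equiv R(\tau^*,\nu)-R(\tau^*,\nu^*)$.

The event $\{\nu=t<\nu^*\}$ belongs to $\mathcal G_t$ and is disjoint from $D_t$, and $\nu^*=\nu_{t+1}$ on it. On this event $Z=0$ if $\tau^*\leq t$, and otherwise $Z\leq X_t-L_{t+1}$.

The event $\{\nu^*=t<\nu\}$ belongs to $\mathcal G_t$ and is contained in $D_t$. On this event $Z=0$ if $\tau^*\leq t$, and otherwise $Z=R(\pi_t,\nu\vee(t+1))-X_t$.

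By Proposition \ref{prop:quarter}, the integral of $Z$ over each of these events is at most a quarter of its probability. The events partition $\{\nu\neq\nu^*\}$, which proves the first part.

For the second part, let $\xi$ be uniform on $\{0,1\}$. Take $\mathcal G_0$ trivial, $\mathcal F_0=\mathcal F_1=\mathcal G_1=\sigma(\xi)$, and
\[
X^1_0=X^2_0=Y^2_0=\tfrac12,\qquad Y^1_0=Y^2_1=\xi,\qquad X^1_1=1-\xi .
\]
A pure $\nu$ is constant. Against either constant, a wrong decision in one of the two states costs Player 1 exactly $1/4$. Hence he plays his best response in any pure $\epsilon$-equilibrium with $\epsilon<1/4$. Against $\nu=0$ he continues only when $\xi=1$, and then Player 2 gains $1/4$ by switching to $\nu=1$. Against $\nu=1$ he continues only when $\xi=0$, and then Player 2 gains $1/4$ by switching to $\nu=0$.
\end{proof}

\begin{remark}
The time $\nu^*$ does not depend on $X^1$, $Y^1$ or $\mathbb F$, so one strategy serves against every better informed opponent. As in \cite{Jacobovic}, the solution concept is that of Nash, and the threat $\pi_t$ need not be credible.
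\end{remark}

\subsection{Randomization and general filtrations}
The finite example in Theorem \ref{thm:pure} has an exact randomized equilibrium. In the worst case, however, randomization removes at most half of the error.

\begin{theorem}\label{thm:random}
\begin{enumerate}
\item For every $\epsilon<1/8$ there is a normalized nested game with bounded payoffs which has no randomized $\epsilon$-equilibrium. In this game there is a date $r<T$ such that $X^2_t<0$ for every $t\notin\{r,T\}$.
\item Every normalized nested game with such a date $r$ has a randomized $1/8$-equilibrium.
\end{enumerate}
\end{theorem}

Without the inclusion of filtrations, both constants can be found exactly.

\begin{theorem}\label{thm:general}
\begin{enumerate}
\item Every normalized game, nested or not, has a pure $1/2$-equilibrium and a randomized $1/e$-equilibrium.
\item For every $\epsilon<1/2$ (resp.\ $\epsilon<1/e$) there is a normalized game with bounded payoffs which has no pure (resp.\ randomized) $\epsilon$-equilibrium.
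\end{enumerate}
\end{theorem}

\begin{remark}
The examples in Theorems \ref{thm:random} and \ref{thm:general} use the freedom left by \eqref{eq:norm}: Player 1 has large stakes, and $X^2$ takes large negative values. These bounds and the horizon may depend on $\epsilon$. After an affine rescaling, Theorem \ref{thm:random} gives a nested game with all payoffs in $[0,1]$ and no randomized $\epsilon'$-equilibrium for some $\epsilon'>0$.
\end{remark}

In a finite game, Player 2 can tune his stopping probabilities so that Player 1 is indifferent. The next proposition provides a space of signals on which such tuning is almost never possible.

For an integer $d\geq1$, let $B$ be the set of arrays $a=(a_w)$ with entries in $[0,1]$, indexed by the finite words $w$ over $\{1,\dots,d\}$. Let $\mu$ be the product Lebesgue measure on $B$, and put $S_ia\equiv(a_{iw})_w$ for $1\leq i\leq d$. Under $\mu$, the variables $a_\emptyset,S_1a,\dots,S_da$ are independent, and each $S_ia$ has law $\mu$. Write $\langle y\rangle$ for the distance from $y$ to the nearest integer. For a Borel function $h:B\to\mathbb R$ define
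\[
\theta_h(a)\equiv a_\emptyset+\sum_{i=1}^dh(S_ia),\qquad \Delta_h(a)\equiv h(a)-\langle\theta_h(a)\rangle .
\]

\begin{proposition}\label{prop:rule}
For every $\delta\in(0,1)$ there exist $d\geq1$ and $\gamma>0$ such that $\mu(|\Delta_h|\leq\gamma)\leq\delta$ for every Borel function $h:B\to\mathbb R$.
\end{proposition}

In the examples, $h$ is a rescaled probability that Player 2 has not stopped, and Player 1 stays or leaves according to the sign of $\Delta_h$.

\section{Proofs of Theorems \ref{thm:random} and \ref{thm:general} and the auxiliary results}\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop:quarter}}\label{sub:quarter}
Backward induction in \eqref{eq:g} shows that $0\leq g_t(x)\leq1$, and that
\begin{equation}\label{eq:monotone}
g_t(x)\geq g_t(x')\quad\text{on }\{x\leq x'\}.
\end{equation}
The same induction, splitting according to whether $\sigma=t+1$, gives
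\begin{equation}\label{eq:snell}
E\left[H_\sigma(x)\ind{Y_s>x\text{ for all }t<s\leq\sigma}\,\middle|\,\mathcal G_t\right]\leq g_t(x),\qquad\forall\sigma\in\mathcal T_{t+1}(\mathbb G).
\end{equation}
If $Y_s\leq X_t$ for some $t<s\leq\sigma$, then $R(\pi_t,\sigma)=Y_{\pi_t}\leq X_t$. Otherwise $R(\pi_t,\sigma)=X_\sigma$, where we use $X_T=Y_T$ in the case $\sigma=T$. Therefore \eqref{eq:snell} with $x=X_t$ yields
\[
E[(R(\pi_t,\sigma)-X_t)^+\mid\mathcal G_t]\leq(1-X_t)g_t(X_t).
\]
On $D_t$ the right-hand side is at most $X_t(1-X_t)\leq1/4$, which proves the first part. The second part rests on the following inequality.

\begin{lemma}\label{lem:invariant}
For every $t<T$ and every $\mathcal G_t$-measurable $x$ with values in $(0,1]$,
\[
E[(1-L_{t+1}/x)^+\mid\mathcal G_t]+g_t(x)\leq1 .
\]
\end{lemma}

\begin{proof}
We prove by backward induction on $t=T,\dots,1$ that, for every $\mathcal G_t$-measurable $x$ with values in $(0,1]$,
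\begin{equation}\label{eq:step}
E[(1-L_t/x)^+\mid\mathcal G_t]+\ind{Y_t>x}\max\{H_t(x),g_t(x)\}\leq1 .
\end{equation}
Conditioning \eqref{eq:step} on $\mathcal G_{t-1}$ gives the lemma at time $t-1$. Both terms in \eqref{eq:step} lie in $[0,1]$, so we may work on $\{Y_t>x\}$.

On $D_t$ we have $L_t=X_t\wedge Y_t$, so the first term is $(1-X_t/x)^+$. It vanishes if $X_t\geq x$. If $X_t<x$, then by \eqref{eq:monotone} the second term is
\[
g_t(x)\leq g_t(X_t)\leq X_t\leq X_t/x .
\]
Thus \eqref{eq:step} holds on $D_t$. In particular, it holds for $t=T$.

Outside $D_t$ we have $L_t=Y_t\wedge L_{t+1}$, so the first term is $E[(1-L_{t+1}/x)^+\mid\mathcal G_t]$. If $X_t\leq x$, then $H_t(x)=0$. If $X_t>x$, then
\[
H_t(x)\leq H_t(0)=X_t<g_t(X_t)\leq g_t(x).
\]
In both cases the second term equals $g_t(x)$, and \eqref{eq:step} follows from the lemma at time $t$.
\end{proof}

On $\{X_t\leq0\}$ the second part of the proposition is immediate. On $\{X_t>0\}\setminus D_t$, apply Lemma \ref{lem:invariant} with $x=X_t$ on this event and $x=1$ elsewhere. This gives
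\[
E[(X_t-L_{t+1})^+\mid\mathcal G_t]\leq X_t(1-g_t(X_t))\leq X_t(1-X_t)\leq\tfrac14 ,
\]
as required. \qed

\subsection{Proof of Proposition \ref{prop:rule}}
Choose an integer $N\geq16/\delta$ and put $\gamma\equiv1/(6N)$. Choose $\lambda\in(0,1)$, and then $d$, such that
\[
\sqrt\lambda+(1-\lambda)^{d/2}\leq1/N .
\]
Fix $h$ and an integer $k\neq0$, and define
\[
f\equiv e^{2\pi\mathrm ikh},\qquad F\equiv e^{2\pi\mathrm ik\theta_h}=e^{2\pi\mathrm ika_\emptyset}\prod_{i=1}^df\circ S_i .
\]
Let $E_n$ denote conditional expectation given the coordinates $a_w$ with $|w|<n$, and let $\|\cdot\|$ be the norm of $L^2(\mu)$. By independence,
\[
E_0F=0,\qquad E_{n+1}F=e^{2\pi\mathrm ika_\emptyset}\prod_{i=1}^d(E_nf)\circ S_i,\qquad\|E_{n+1}F\|=\|E_nf\|^d .
\]
By martingale convergence, there is a smallest $n\geq0$ with $\|E_nf\|^2\geq1-\lambda$. For this $n$ we have $\|f-E_nf\|\leq\sqrt\lambda$ and, by minimality, $\|E_nF\|\leq(1-\lambda)^{d/2}$. Hence
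\[
\left|\int Ff\,d\mu\right|\leq\|f-E_nf\|+\left|\int (E_nF)(E_nf)\,d\mu\right|\leq\frac1N ,
\]
and the same bound holds with $\bar f$ in place of $f$.

Let $V$ be either $\theta_h+h$ or $\theta_h-h$. We have shown that $|\int e^{2\pi\mathrm ikV}d\mu|\leq1/N$ for every integer $k\neq0$. Expanding the square gives
\[
\int\Big|\frac1N\sum_{k=0}^{N-1}e^{2\pi\mathrm ikV}\Big|^2d\mu\leq\frac2N .
\]
Where $\langle V\rangle\leq\gamma$, each exponential has real part at least $1/2$, so the integrand is at least $1/4$. Thus $\mu(\langle V\rangle\leq\gamma)\leq8/N\leq\delta/2$. Finally, $|\Delta_h|\leq\gamma$ implies $\langle V\rangle\leq\gamma$ for one of the two choices of $V$. \qed

\subsection{A family of games}\label{sub:family}
Fix $\delta\in(0,1)$, and take $d$ and $\gamma$ from Proposition \ref{prop:rule}. Adjoin to $B$ a point $*$, which will be a signal at which Player 2 should never stop early. Put $\mathcal I\equiv\{0,1,\dots,d,*\}$, $S_0a\equiv a$ and $S_*a\equiv *$.

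\subsubsection*{Tests}
Let $z=(a,\zeta)\in B\times\{-1,1\}$, and let $\rho:B\cup\{*\}\to[0,1]$ be a Borel function with $\rho(*)=1$. A \emph{test} is an expression
\begin{equation}\label{eq:test}
\phi(z,\rho)=\sum_{i\in\mathcal I}\beta^0_i(z)\rho(S_ia)+\Big(\sum_{i\in\mathcal I}\beta^1_i(z)\rho(S_ia)\Big)^+
\end{equation}
with bounded Borel coefficients which do not depend on $\rho$.

\begin{lemma}\label{lem:block}
Let $c\in[0,1]$, and let $\chi$ be a Borel function of $z$ with values in $\{-1,1\}$. There is a finite list of tests whose minimum, for all $z$ and $\rho$, equals $\chi(z)\Delta_h(a)$, where $h=(\rho-c)/\delta$ on $B$.
\end{lemma}

\begin{proof}
We have $|\theta_h|\leq1+d/\delta$ and $\langle y\rangle=\frac12-\langle y-\frac12\rangle$. Hence, with $j$ ranging over the integers with $|j|\leq2+d/\delta$,
\[
-\Delta_h=\min_j\big(|\theta_h-j|-h\big),\qquad\Delta_h=\min_j\big(h-\tfrac12+|\theta_h-j-\tfrac12|\big).
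\]
Each expression in parentheses is a test, because $|y|=2y^+-y$ and the terms without $\rho$ can be written as multiples of $\rho(S_*a)=1$. For each $j$, choose between the two expressions according to $\chi(z)$.
\end{proof}

We call this list the \emph{block} with threshold $c$ and sign $\chi$. Since $0\leq\langle\theta_h\rangle\leq1/2$,
\begin{equation}\label{eq:threshold}
\Delta_h(a)>0\ \Rightarrow\ \rho(a)>c,\qquad\Delta_h(a)\leq0\ \Rightarrow\ \rho(a)\leq c+\delta/2 .
\end{equation}

\subsubsection*{Definition of the games}
A game in the family is specified by a horizon $T$ and the following data.
\begin{itemize}
\item Blocks $k=1,\dots,K$, with thresholds $c_k$, signs $\chi_k$ and \emph{settlement dates} $u_k\leq T$. List their tests, block after block, as $\phi_1,\dots,\phi_n$. Let $\beta^0_{j,i},\beta^1_{j,i}$ be the coefficients of $\phi_j$, and let $u(j)$ be the settlement date of its block.
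\item \emph{Test dates} $0\leq t_1<\dots<t_n$, at least two apart, with $t_j+2\leq u(j)$.
\item A nonempty set $\mathcal E\subseteq\{0,\dots,T-1\}$, rewards $v(t)\in[0,1]$ for $t\in\mathcal E$, and a terminal reward $y(\zeta)\in[0,1]$.
\item Positive weights $w_1,\dots,w_n$ and a penalty $\Lambda>0$.
\end{itemize}

Nature draws independent variables $a,\zeta,I,Q$. The array $a$ has law $\mu$, the sign $\zeta$ is uniform on $\{-1,1\}$, and $I$ is uniform on $\mathcal I$. The variable $Q$ equals ``main'' with probability $1-\delta$. Its other values are ``idle'' and the pairs $(j,l)$ with $1\leq j\leq n$ and $l\in\{0,1\}$. Each of these has probability $p\equiv\delta/(2n+1)$. The signal of Player 2 is
\[
b\equiv\begin{cases}a,&Q=\text{main},\\ S_Ia,&\text{otherwise}.\end{cases}
\]

The filtrations are generated by the following observations. Player 2 observes $b$ at date $\min\mathcal E$ and $\zeta$ at date $T$. Player 1 observes $z=(a,\zeta)$ at date $0$. If $Q=\text{idle}$, he is told $Q$ and $I$ at date $0$. If $Q=(j,l)$, he is told $Q$ at date $t_j+1$ and $I$ at date $t_j+2$. He receives no other messages.

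Certain dates are called \emph{allowed}. The date $T$ is allowed for both players. For Player 2, a date in $\mathcal E$ is allowed if $b\neq*$. For Player 1, the date $t_j$ is allowed if he has received no message so far, and $t_j+1$ is allowed if $Q=(j,1)$. No other date is allowed. Define
\[
\Pi_t\equiv\frac{(d+2)w_j}{p}\,\beta^l_{j,I}(z)\ind{t\geq u(j)}\quad\text{on }\{Q=(j,l)\},
\]
and $\Pi_t\equiv0$ if $Q$ is main or idle. The payoffs are as follows.
\begin{itemize}
\item $Y^1_t=\Pi_t$. At dates allowed for Player 1, $X^1_t=\Pi_t$, and at the other dates $X^1_t=-\Lambda$.
\item $Y^2_t=0$ at test dates, $Y^2_T=y(\zeta)$, and $Y^2_t=1$ at all other dates. For $t<T$, $X^2_t=v(t)$ if $t$ is allowed for Player 2, and $X^2_t=-\Lambda$ otherwise.
\end{itemize}
The payoffs of each player are bounded and adapted to his own filtration, and the game is normalized.

Call a randomized strategy \emph{admissible} if it uses only allowed dates. Every strategy of Player 2 has the form $\nu=\bar\nu(b,U_2)$ with $\bar\nu$ Borel. For an admissible $\nu$ put
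\[
\rho_u(\cdot)\equiv P(\bar\nu(\cdot,U_2)\geq u),\qquad\Delta_k\equiv\Delta_h\ \text{ for }\ h=(\rho_{u_k}-c_k)/\delta .
\]
Admissibility gives $\rho_u(*)=1$ for all $u\leq T$.

\begin{lemma}\label{lem:reaction}
Given the other data, the weights and the penalty can be chosen with the following property. If the game has a randomized $\epsilon$-equilibrium with $\epsilon\leq1$, then there are an admissible pair $(\tau,\nu)$ and an event $G\in\sigma(z,Q,U_1)$ with $P(G)\geq1-(K+2)\delta$ such that:
\begin{enumerate}
\item $J_2(\tau,\sigma)\leq J_2(\tau,\nu)+\epsilon+2\delta$ for every admissible $\sigma$.
\item On $G$ we have $b=a$ and $\Delta_k(a)\neq0$ for all $k$. Moreover, on $G$ the time $\tau$ is a test date of the first block with $\chi_k(z)\Delta_k(a)<0$, and $\tau=T$ if there is no such block.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Phi$ bound $|\phi_j(z,\rho)|$ for all $j,z,\rho$. Define the weights backwards by
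\begin{equation}\label{eq:weights}
\gamma w_j=\frac2\delta+\Phi\sum_{j'>j}w_{j'} .
\end{equation}
Let $M\geq1$ bound $|\Pi|$. It does not depend on $\Lambda$.

\emph{Step 1: removing the dates which are not allowed.} Let $(\tilde\tau,\tilde\nu)$ be an $\epsilon$-equilibrium. Obtain admissible strategies $\tau,\nu$ from it by replacing every date which is not allowed by $T$. Player $i$ pays the penalty on $\Omega_i$, where
\[
\Omega_1\equiv\{\tilde\tau\neq\tau,\ \tilde\tau\leq\tilde\nu\},\qquad\Omega_2\equiv\{\tilde\nu\neq\nu,\ \tilde\nu<\tilde\tau\}.
\]
He can secure $-M$ by stopping at $T$. Hence $-M-1\leq M-\Lambda P(\Omega_i)$, and $P(\Omega_i)\leq3M/\Lambda$.

If $Q=\text{idle}$, no date before $T$ is allowed for Player 1. Therefore
\[
\{Q=\text{idle},\ \tilde\nu\neq\nu\}\subseteq\Omega_1\cup\Omega_2 .
\]
The event $\{\tilde\nu\neq\nu\}$ is determined by $(b,U_2)$. Since $S_0,\dots,S_d$ preserve $\mu$ and $P(Q=\text{idle},b=*)=p/(d+2)$, we have $P(Q=\text{idle}\mid b,U_2)\geq p/(d+2)$. It follows that
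\[
\eta\equiv P(\Omega_1\cup\{\tilde\nu\neq\nu\})\leq\frac{9M(d+2)}{p\Lambda}.
\]
Choose $\Lambda$ so that the right-hand side is at most $\delta/(4M)$.

Outside an event of probability $\eta$ the two pairs end the game in the same way. Thus $J_i(\tilde\tau,\tilde\nu)\leq J_i(\tau,\nu)+2M\eta$ for $i=1,2$. For every admissible $\tau'$ we obtain
\begin{equation}\label{eq:two}
J_1(\tau',\nu)\leq J_1(\tau',\tilde\nu)+2M\eta\leq J_1(\tau,\nu)+\epsilon+4M\eta\leq J_1(\tau,\nu)+2 .
\end{equation}
On $\{Q=\text{main},\ \tilde\tau\neq\tau\}$ we have $Y^2_{\tilde\tau}=1$, which is the largest payoff of Player 2. Hence, for every admissible $\sigma$,
\[
J_2(\tau,\sigma)\leq J_2(\tilde\tau,\sigma)+P(Q\neq\text{main})\leq J_2(\tau,\nu)+\epsilon+2\delta .
\]
This is the first assertion.

\emph{Step 2: the problem of Player 1.} An admissible strategy of Player 1 is described by Borel functions $m\in\{0,\dots,n\}$ and $o_1,\dots,o_n\in\{0,1\}$ of $(z,U_1)$. Here $m$ is the number of test dates at which he continues when no message arrives, and $o_j=1$ means that he continues at $t_j+1$ after the message $(j,1)$. Every choice of such functions defines an admissible strategy. On $\{Q=\text{main}\}$ it stops at $t_{m+1}$, where $t_{n+1}\equiv T$.

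Put $C^l_j\equiv\sum_{i\in\mathcal I}\beta^l_{j,i}(z)\rho_{u(j)}(S_ia)$, and abbreviate
\[
\phi_j\equiv\phi_j(z,\rho_{u(j)})=C^0_j+(C^1_j)^+ .
\]
On $\{Q=(j,l)\}$, the game lasts until $u(j)$ exactly when $m\geq j$, $\nu\geq u(j)$ and, if $l=1$, also $o_j=1$. Averaging over $Q$, $I$ and $U_2$ gives
\[
J_1(\tau,\nu)=E\,\Pi_{\tau\wedge\nu}=E\sum_{j\leq m}w_j(C^0_j+o_jC^1_j)\leq E\sum_{j\leq m}w_j\phi_j .
\]
The same formula holds for every admissible strategy of Player 1, with equality if $o_j=\ind{C^1_j>0}$ for all $j$.

Say that Player 1 \emph{errs} if $m<n$ and $\phi_{m+1}>\gamma$, or if $\phi_j<-\gamma$ for some $j\leq m$. In the first case replace $m$ by $m+1$. If only the second case occurs, replace $m$ by $j-1$ for the smallest such $j$. By \eqref{eq:weights}, either change raises $\sum_{j\leq m}w_j\phi_j$ by at least $2/\delta$. Apply \eqref{eq:two} to the modified $m$ together with $o_j=\ind{C^1_j>0}$. It shows that Player 1 errs with probability at most $\delta$.

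Let $G$ be the event that $Q=\text{main}$, Player 1 does not err, and $|\Delta_k(a)|>\gamma$ for all $k$. By Proposition \ref{prop:rule}, $P(G)\geq1-(K+2)\delta$. On $G$, if $\chi_k\Delta_k>0$ then every test of block $k$ exceeds $\gamma$, so Player 1 does not stop in this block. If $\chi_k\Delta_k<0$ then some test of the block is below $-\gamma$, so he does not pass the block. This is the second assertion.
\end{proof}

\subsection{Proof of Theorem \ref{thm:random}}
\emph{First part.} Use the game of Subsection \ref{sub:family} with one block, of threshold $1/2$ and sign $\chi(z)=\zeta$. Take
\[
t_j=2j-2,\quad r=2n,\quad T=u_1=r+1,\quad\mathcal E=\{r\},\quad v(r)=\tfrac12,\quad y(\zeta)=\ind{\zeta=-1}.
\]
Player 2 observes nothing before $r=t_n+2$. By that date Player 1 knows $z$ and $Q$, and he also knows $I$ unless $Q=\text{main}$. Hence he knows $b$ and $\zeta$, and the game is nested.

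Suppose that there is a randomized $\epsilon$-equilibrium, and take $\tau,\nu,G$ from Lemma \ref{lem:reaction}. Let $\sigma=r$ if $b\neq*$ and $\Delta_1(b)>0$, and let $\sigma=T$ otherwise. We compute the gain of $\sigma$ over $\nu$ on $G$, averaged over $U_2$, using \eqref{eq:threshold}.
\begin{itemize}
\item If $\zeta\Delta_1(a)<0$, Player 1 stops before $r$, and the gain is $0$.
\item If $\zeta=1$ and $\Delta_1(a)>0$, then $\tau=T$ and waiting pays $0$. The gain is $\rho_T(a)/2\geq1/4$.
\item If $\zeta=-1$ and $\Delta_1(a)<0$, then $\tau=T$ and waiting pays $1$. The gain is $(1-\rho_T(a))/2\geq(1-\delta)/4$.
\end{itemize}
By independence and Proposition \ref{prop:rule}, $P(\zeta\Delta_1(a)>0)\geq(1-\delta)/2$. Also $P(G^c)\leq3\delta$, and the gain is never below $-1$. Consequently
\[
\epsilon+2\delta\geq J_2(\tau,\sigma)-J_2(\tau,\nu)\geq\frac{(1-\delta)^2}8-6\delta .
\]
For $\epsilon<1/8$, this is false if $\delta$ was chosen small enough.

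\emph{Second part.} Let $\hat\tau\in\mathcal T_{r+1}(\mathbb F)$ maximize $E[X^1_{\hat\tau}\mid\mathcal F_r]$. Put $V\equiv Y^2_{\hat\tau}$, $x\equiv X^2_r$ and
\[
\alpha\equiv E[(V-x)^+\mid\mathcal G_r],\qquad\beta\equiv E[(x-V)^+\mid\mathcal G_r],\qquad q\equiv\frac{\beta}{\alpha+\beta},
\]
with $0/0\equiv0$. Let $\nu$ equal $r$ with probability $q$, and $T$ otherwise. Since $q$ is $\mathcal F_r$-measurable, Player 1 has a best response $\tau$ which equals $\hat\tau$ on $\{\tau>r\}$.

In any deviation of Player 2, replacing the dates outside $\{r,T\}$ by $T$ does not lower his payoff. A deviation with values in $\{r,T\}$ gains, conditionally on $\mathcal G_r$, at most
\[
\max\{(1-q)\beta,\ q\alpha\}=\frac{\alpha\beta}{\alpha+\beta}\leq\tfrac12\sqrt{\alpha\beta}.
\]
If $x<0$, then $\beta=0$. Otherwise, with $p'\equiv P(V>x\mid\mathcal G_r)$, we have $\alpha\leq(1-x)p'$ and $\beta\leq x(1-p')$. In both cases $\alpha\beta\leq1/16$, so the gain is at most $1/8$. \qed

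\subsection{Proof of Theorem \ref{thm:general}}
\emph{Upper bounds.} Against any randomized $\nu$, Player 1 has a pure best response. It is an optimal stopping time for the rewards $E[X^1_t\ind{t\leq\nu}+Y^1_\nu\ind{t>\nu}\mid\mathcal F_t]$. It therefore suffices to find a strategy of Player 2 which is within the stated error of optimal against every $\tau$.

For a threshold $\Theta\in(0,1]$ let $\nu\equiv\min\{t:X^2_t\geq\Theta\}\wedge T$. Fix $\omega\in\Omega$ and the value $s$ of $\tau$. Put $y\equiv Y^2_s$ and $x\equiv\max\{0,X^2_0,\dots,X^2_{s-1}\}$. No strategy pays Player 2 more than $x\vee y$, whereas
\[
R(s,\nu)\geq\Theta\ind{\Theta\leq x}+y\ind{\Theta>x}.
\]
For $\Theta=1/2$ the difference is at most $1/2$.

Now let $\Theta\equiv e^{-U_2}$, which has density $1/\theta$ on $[1/e,1]$, as in \cite{BS}. If $x<1/e$, the difference is at most $x$. If $x\geq1/e$, its mean is at most
\[
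x\vee y-x+\frac1e+y\log x .
\]
This is at most $1/e$. For $y\leq x$ this is clear, and for $y>x$ it follows from $y(1+\log x)\leq1+\log x\leq x$.

\emph{Sharpness of $1/2$.} Choose $\eta\in(0,1/4)$ with $\epsilon<(1-\eta)/2$, put $\Lambda\equiv2/\eta$, and let $A$ be an event of probability $\eta$. Let $T=2$, let $\mathcal F_0,\mathcal F_1$ be trivial, and let $\mathcal F_2$ and all the $\mathcal G_t$ equal $\sigma(A)$. Define
\begin{align*}
(X^1_0,X^1_1,X^1_2)&=(-1,\,0,\,\Lambda\mathbf 1_A-\Lambda\mathbf 1_{A^c}),&(Y^1_0,Y^1_1)&=(0,\Lambda),\\
(X^2_0,X^2_1)&=(\tfrac12\mathbf 1_{A^c}-\Lambda\mathbf 1_A,\,-\Lambda),&(Y^2_0,Y^2_1,Y^2_2)&=(0,0,1).
\end{align*}
Suppose that $(\tau,\nu)$ is a pure $\epsilon$-equilibrium. Then $\tau$ is constant. Stopping at $1$ always pays Player 1 zero, so $\tau\neq0$. If $\tau=2$, then the $\epsilon$-optimality of $\nu$ forces $\nu=2$. Player 1 then gets $\Lambda(2\eta-1)<-1$, a contradiction. If $\tau=1$, then the $\epsilon$-optimality of $\nu$ forces $\{\nu=0\}=A^c$. Player 1 then gains $\eta\Lambda=2$ by stopping at $2$, again a contradiction.

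\emph{Sharpness of $1/e$.} Fix $N\geq2$, and put $v_k\equiv e^{k/N-1}$ and $c_k\equiv1-k/N$ for $0\leq k\leq N$. Use the game of Subsection \ref{sub:family} with $K=N-1$ blocks, where block $k$ has threshold $c_k$ and sign $-1$. Choose dates $0=r_1<\dots<r_N=T$ far enough apart to place the test dates of block $k$ in $(r_k,r_{k+1}-2]$. Take
\[
u_k=r_{k+1},\qquad\mathcal E=\{r_1,\dots,r_{N-1}\},\qquad v(r_k)=v_k,\qquad y\equiv v_N=1 .
\]

Suppose that there is a randomized $\epsilon$-equilibrium, and take $\tau,\nu,G$ from Lemma \ref{lem:reaction}. Let $\kappa=\kappa(a)$ be the first $k<N$ with $\Delta_k(a)>0$, and let $\kappa=N$ if there is none. Put $q_k\equiv\rho_{r_{k+1}}(a)$ for $0\leq k<N$, and $q_N\equiv0$. Then $q_0=1$, and by \eqref{eq:threshold},
\begin{equation}\label{eq:crossing}
q_\kappa\geq c_\kappa,\qquad q_k\leq c_k+\delta\quad\text{for }k<\kappa .
\end{equation}

On $G$, if $\kappa<N$ then Player 1 stops at a test date between $r_\kappa$ and $r_{\kappa+1}$, which pays Player 2 zero. If $\kappa=N$, he stops at $T$. Let $\sigma\equiv r_{\kappa(b)}$ for $b\neq*$, and $\sigma\equiv T$ for $b=*$. On $G$ the strategy $\sigma$ pays $v_\kappa$. The strategy $\nu$, averaged over $U_2$, pays
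\begin{align*}
\sum_{k=1}^\kappa v_k(q_{k-1}-q_k)&=v_1+\sum_{k=1}^{\kappa-1}(v_{k+1}-v_k)q_k-v_\kappa q_\kappa\\
&\leq\sum_{k=1}^\kappa v_k(c_{k-1}-c_k)+\delta=\frac1N\sum_{k=1}^\kappa v_k+\delta\\
&\leq v_\kappa-\frac1e+\frac1N+\delta .
\end{align*}
The first inequality uses \eqref{eq:crossing}. The second compares a Riemann sum with $\int_0^{\kappa/N}e^{s-1}ds=v_\kappa-1/e$. Since $P(G^c)\leq(N+1)\delta$ and the gain of $\sigma$ over $\nu$ is never below $-1$, we conclude that
\[
\epsilon+2\delta\geq J_2(\tau,\sigma)-J_2(\tau,\nu)\geq\frac1e-\frac1N-\delta-2(N+1)\delta .
\]
For $\epsilon<1/e$, this is false if $N$ is chosen large and then $\delta$ is chosen small. \qed

\begin{thebibliography}{99}
\bibitem{BS} D. Bergemann and K. H. Schlag. Pricing without priors. \textit{J. Eur. Econ. Assoc.} 6 (2008), 560--569.
\bibitem{DHP} T. De Angelis, D. Hobson and J. Palczewski. Perfect Bayesian equilibrium in a zero-sum stopping game with asymmetric foresight. arXiv:2611.37163 (2026).
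\bibitem{DMP} T. De Angelis, N. Merkulov and J. Palczewski. On the value of non-Markovian Dynkin games with partial and asymmetric information. \textit{Ann. Appl. Probab.} 32 (2022), 1774--1813.
\bibitem{Dynkin} E. B. Dynkin. Game variant of a problem on optimal stopping. \textit{Soviet Math. Dokl.} 10 (1969), 270--274.
\bibitem{Grun} C. Gr\"un. On Dynkin games with incomplete information. \textit{SIAM J. Control Optim.} 51 (2013), 4039--4065.
\bibitem{HZ} S. Hamad\`ene and J. Zhang. The continuous time nonzero-sum Dynkin game problem and application in game options. \textit{SIAM J. Control Optim.} 48 (2010), 3659--3669.
\bibitem{HK} T. P. Hill and R. P. Kertz. Stop rule inequalities for uniformly bounded sequences of random variables. \textit{Trans. Amer. Math. Soc.} 278 (1983), 197--207.
\bibitem{Jacobovic} R. Jacobovic. Recursive construction of a Nash equilibrium in a two-player nonzero-sum stopping game with asymmetric information. arXiv preprint (December 2021).
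\bibitem{JLS} R. Jacobovic, Y. J. Levy and E. Solan. Bayesian games with nested information. \textit{Theoretical Economics} 21 (2026), 204--240.
\bibitem{JS} R. Jacobovic and E. Solan. Bayesian games with nested information. arXiv:2402.14450, version of April 2024.
\bibitem{Mamer} J. W. Mamer. Monotone stopping games. \textit{J. Appl. Probab.} 24 (1987), 386--401.
\bibitem{RSV} D. Rosenberg, E. Solan and N. Vieille. Stopping games with randomized strategies. \textit{Probab. Theory Related Fields} 119 (2001), 433--451.
\bibitem{SS} E. Shmaya and E. Solan. Two-player nonzero-sum stopping games in discrete time. \textit{Ann. Probab.} 32 (2004), 2733--2764.
\bibitem{ST1} R. S. Simon and G. Tomkowicz. A Bayesian game without $\epsilon$-equilibria. \textit{Israel J. Math.} 227 (2018), 215--231.
\bibitem{ST2} R. S. Simon and G. Tomkowicz. A measure theoretic paradox from a continuous colouring rule. arXiv:2203.11158 (2022).
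\end{thebibliography}
\end{document}
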